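\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newcommand{\eps}{\epsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\pr}{\mathop{\mathbf{Pr}}}
\newcommand{\E}{\mathop{\mathbf E}}
\newcommand{\OR}{\mathsf{OR}}
\newcommand{\Search}{\mathsf{Search}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\Fq}{\mathbb F_q}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{Learning Coverage Functions: Optimal Sample Complexity\\ and the Cost of Proper Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many uniform random examples are needed to learn a coverage function on $\zo^n$ in the PMAC model, where the hypothesis must be within a factor $1+\gamma$ of the target on a $1-\delta$ fraction of the points. \citet{FK14} gave a fully-polynomial algorithm that uses $\log n\cdot\tilde O(1/(\gamma^4\delta^4))$ examples. We give a faster one that uses $O(\log(n/(\gamma\delta))/(\gamma^2\delta))$ examples. We also prove that this is optimal up to a constant factor whenever $\gamma$ and $\delta$ lie between an inverse polynomial in $n$ and a small constant. The algorithm rests on a new structural property: if a coverage function is at most $\tau$ on a $p$ fraction of the cube, then all but $4/p$ of its disjunctions have total weight at most $4\tau$.

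Feldman and Kothari asked whether a fully-polynomial learner can be proper. We show that such a learner would solve 3-SAT with $N$ clauses in randomized time $2^{O(\sqrt N)}$. In quasi-polynomial time, proper learning is possible with the optimal number of examples.
\end{abstract}

\section{Introduction}
A \emph{coverage function} is specified by $n$ subsets of a weighted universe, and maps a selection of these subsets to the weight of their union. Grouping the elements of the universe by the subsets that contain them gives the form
\begin{equation}\label{eq:cov}
c(x)=\sum_{\emptyset\ne S\subseteq[n]}\alpha_S\,\OR_S(x),\qquad \alpha_S\ge0,\quad x\in\zo^n,
\end{equation}
where $\OR_S(x)=\bigvee_{i\in S}x_i$. We call $\alpha_S$ the \emph{weight} of $S$. The number of non-zero weights is unrestricted.

Coverage functions are a basic model of valuations with diminishing returns. For learning valuations, \citet{BH11} proposed the PMAC model, which asks for small \emph{relative} error on most points. The main theorem of \citet{FK14} states that, under the uniform distribution, a $(1+\gamma)$-approximation to a coverage function on a $1-\delta$ fraction of the points can be found
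\[
\text{from }\ \log n\cdot\tilde O\Big(\frac1{\gamma^4\delta^4}\Big)\text{ examples, in time }\ \tilde O\Big(\frac n{\gamma^4\delta^4}+\frac1{\gamma^8\delta^8}\Big).
\]
To our knowledge these are the best published bounds. The hypothesis is not itself a coverage function, and the first open question of that paper is whether it can be made one without losing efficiency. Here we obtain the optimal sample complexity, reduce the running time, and give a conditional negative answer to the question. Throughout, examples are uniformly distributed.

\subsection{Our Results}
\subsubsection{PAC and PMAC learning from the optimal number of examples}
Our main result improves both bounds above.
\begin{theorem}\label{thm:pmac}
There is an algorithm that, for $\gamma,\delta\in(0,1/2]$ and any coverage function $c$, draws
$O\big(\frac1{\gamma^2\delta}\log\frac n{\gamma\delta}\big)$
examples, runs in time $\tilde O\big(\frac n{\gamma^2\delta}+\frac1{\gamma^6\delta^3}\big)$, and with probability at least $2/3$ returns $h$ with
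$\pr_x[h(x)\le c(x)\le(1+\gamma)h(x)]\ge1-\delta$.
\end{theorem}
For additive error $\eps$, \citet{FK14} use $\log n\cdot\tilde O(1/\eps^4)$ examples and time $\tilde O(n/\eps^4+1/\eps^8)$. We improve these bounds along the way.
\begin{theorem}\label{thm:pac}
Coverage functions with range in $[0,1]$ can be learned with $\ell_2$-error, and hence $\ell_1$-error, at most $\eps$ from $O(\log(n/\eps)/\eps^2)$ examples in time $\tilde O(n/\eps^2+1/\eps^6)$.
\end{theorem}
Both sample bounds are tight, even for learners that have unlimited time and see exact labels.
\begin{theorem}\label{thm:lower}
For every integer $a\ge1$ there is $\eta_a>0$ such that, for all large $n$ and all $\gamma,\delta,\eps\in[n^{-a},\eta_a]$, PMAC learning of coverage functions requires $\eta_a\log n/(\gamma^2\delta)$ examples, and learning with $\ell_1$-error $\eps$ requires $\eta_a\log n/\eps^2$ examples.
\end{theorem}
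In this range the PMAC sample complexity is therefore $\Theta(\log n/(\gamma^2\delta))$.

The obstacle to multiplicative approximation is that the small values of $c$ can be arbitrarily smaller than its maximum. Feldman and Kothari handle this by recursing on subcubes. We instead show that everything above a given scale is described by few disjunctions.
\begin{lemma}\label{lem:intro}
If a coverage function satisfies $\pr[c(x)\le\tau]\ge p>0$, then there is a downward closed family $\F$ of at most $4/p$ sets such that $\sum_{S\notin\F}\alpha_S\le4\tau$.
\end{lemma}
Such a family can be read off from the examples with the smallest labels. A least squares fit on the family leaves a residual of norm $O(\tau)$, however large $c$ is. We then look for the remaining Fourier coefficients in decreasing order of magnitude. Each estimate is taken on the current residual, so its variance falls as the required accuracy rises.

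\subsubsection{Proper learning}
\citet{FK14} learn properly with additive error $\eps$ in time $\tilde O(n)\cdot\eps^{-O(\log(1/\eps))}$. We obtain the multiplicative analogue, with the optimal number of examples.
\begin{theorem}\label{thm:proper}
The hypothesis in Thm.~\ref{thm:pmac} can be made a coverage function, with the same sample bound, in time $\tilde O(n/(\gamma^2\delta))+(\gamma\delta)^{-O(\log(1/(\gamma\delta)))}$.
\end{theorem}
The next reduction is evidence that the quasi-polynomial term is necessary.
\begin{theorem}\label{thm:hard}
Let $b\in[0,1)$ be a constant. Suppose coverage functions can be properly learned in time $(n/\eps)^{O(\log^b(1/\eps))}$, either with $\ell_1$-error $\eps$ or in the PMAC model with $\gamma=\delta=\eps$. Then 3-SAT with $N$ clauses has a randomized algorithm with running time $2^{O(N^{(1+b)/2})}$.
\end{theorem}
The case $b=0$ excludes fully-polynomial proper learning unless 3-SAT can be solved in time $2^{O(\sqrt N)}$. If 3-SAT has no randomized $2^{N^{1-\Omega(1)}}$-time algorithm, then the logarithm in the exponent of Thm.~\ref{thm:proper} cannot be replaced by any smaller power of it. We do not assume the Exponential Time Hypothesis, refutations of which have recently been announced. By the account in \citet[Sec.~2.5]{Gas26}, the announced bounds do not reach $2^{o(N/\log N)}$, so they conflict with neither assumption.

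The reduction builds a coverage function whose disjunctions encode satisfying assignments. Its low-degree Fourier coefficients can be computed without knowing an assignment, which lets us simulate examples. Yet every coverage function with nearly the same coefficients of degrees one and two reveals an assignment.

\subsection{Related Work}
\citet{FV16} give a PMAC algorithm for all submodular functions under the uniform distribution, with running time exponential in $1/(\gamma\delta)$. \citet{CH12} reconstruct coverage functions with few disjunctions from value queries. \citet{BK19} prove that proper learning of coverage functions with approximation factor $1$ is hard unless $\mathsf{NP}=\mathsf{RP}$. Their distribution depends on the instance, so their result does not address the uniform case.

We take from \citet{FK14} the monotonicity of the Fourier coefficients and the bottom-up search that it permits. The analysis of least squares through matrix concentration follows \citet{CDL13}; see \citet{CDTW18} and \citet{Mig19} for recovery on downward closed index sets. Estimating coefficients on a shrinking residual is standard in sparse Fourier transforms \citep{HIKP12}. The proof of Thm.~\ref{thm:lower} adapts the superposition of codewords at geometric scales due to \citet{DIPW10}.

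The encoding behind Thm.~\ref{thm:hard} follows the ``MPC in the head'' approach of \citet{IKOS07}. Its ingredients are two-dimensional secret sharing with pairwise checks \citep{BGW88,CDM00}, packed secrets \citep{FY92}, and sharing by algebraic-geometric codes \citep{CC06}. Forcing an object to contain a valid witness through its pairwise statistics is the idea behind the hardness of synthetic data \citep{UV11}.

\section{Preliminaries}
We identify $x\in\zo^n$ with a subset of $[n]$ and put $\OR_\emptyset=0$. Logarithms are to base $2$. A \emph{down-set} is a non-empty family of sets that is closed under taking subsets. A down-set with at most $K$ members involves at most $K$ indices, and its members have size at most $\log K$.

\subsection{Learning Models}
A learner receives independent examples $(x,c(x))$ with $x$ uniform, and must succeed with probability at least $2/3$. In the PMAC model, success is the guarantee of Thm.~\ref{thm:pmac}. In the PAC model with $\ell_p$-error $\eps\le1/2$, the target has range in $[0,1]$ and success means $\|h-c\|_p=(\E|h-c|^p)^{1/p}\le\eps$. A learner is \emph{proper} if $h$ is a coverage function. Any representation of $h$ is allowed, provided it can be evaluated exactly within the learner's time bound.

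The time bounds in Thms.~\ref{thm:pmac} and~\ref{thm:pac} count arithmetic operations, and $\tilde O$ hides polylogarithmic factors. In Thms.~\ref{thm:proper} and~\ref{thm:hard} labels are rational, and a factor polynomial in their bit length is suppressed.

\subsection{Fourier Analysis on the Boolean Cube}
Let $\chi_T(x)=(-1)^{|x\cap T|}$ and $\hat f(T)=\E[f\chi_T]$. We write $\|f\|$ for $\|f\|_2$, and $\mathrm{span}(\G)$ for the span of $\{\chi_T:T\in\G\}$. Since $\OR_S=1-2^{-|S|}\sum_{T\subseteq S}\chi_T$, the function \eqref{eq:cov} has
\begin{equation}\label{eq:fourier}
\hat c(T)=-\sum_{S\supseteq T}2^{-|S|}\alpha_S\qquad(T\ne\emptyset).
\end{equation}
Consequently $\{\emptyset\}\cup\{T:|\hat c(T)|>\theta\}$ is a down-set for every $\theta$ \citep{FK14}.

For a sample $R$, let $\|f\|_R^2$ be the average of $f^2$ over $R$. The first fact below is the matrix Chernoff bound \citep[Thm.~1.1]{Tro12} applied to the matrices $(\chi_T(x)\chi_{T'}(x))_{T,T'\in\G}$. The second follows from the Bonami and Paley--Zygmund inequalities \citep[Ch.~9]{OD14}.
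\begin{fact}\label{fact:chernoff}
Let $|\G|=d$ and let $R$ consist of $m$ independent uniform points. With probability at least $1-2de^{-m/(12d)}$, every $f\in\mathrm{span}(\G)$ satisfies $\frac12\|f\|^2\le\|f\|_R^2\le\frac32\|f\|^2$.
\end{fact}
\begin{fact}\label{fact:anti}
If $f$ has degree at most $d$, then $\pr[|f(x)|\ge\|f\|/2]\ge9^{-d}/2$.
\end{fact}

\section{Learning from the Optimal Number of Examples}
\subsection{Structural Results}
\begin{definition}
A down-set $\F$ is a \emph{$B$-core} of $c$ if $\sum_{S\notin\F}\alpha_S\le B$.
\end{definition}
If $T$ lies outside a down-set, so does every $S\supseteq T$. Summing \eqref{eq:fourier} therefore shows that a $B$-core satisfies
\begin{equation}\label{eq:tail}
\sum_{T\notin\F}|\hat c(T)|\le\sum_{S\notin\F}\alpha_S\le B.
\end{equation}
The following lemma contains Lem.~\ref{lem:intro} as the case $\eta=1/4$.
\begin{lemma}\label{lem:core}
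Suppose $A=\{x:c(x)\le\tau\}$ has probability $p>0$. Put $u(T)=\E[\OR_T(x)\mid x\in A]$ and $\F_\eta=\{T:u(T)\le\eta\}$ for $\eta>0$. Then $\F_\eta$ is a $(\tau/\eta)$-core of $c$, and $|\F_{1/4}|\le4/p$.
\end{lemma}
\begin{proof}
The function $u$ is monotone and $u(\emptyset)=0$, so $\F_\eta$ is a down-set. Moreover,
\[
\eta\sum_{S\notin\F_\eta}\alpha_S\le\sum_S\alpha_Su(S)=\E[c\mid A]\le\tau .
\]
We have $\chi_T(x)=1$ whenever $\OR_T(x)=0$. Hence $\E[\chi_T\mid A]\ge1-2u(T)\ge1/2$ for $T\in\F_{1/4}$. The numbers $\E[\chi_T\mid A]$ are the Fourier coefficients of $\mathbf 1_A/p$, so by Parseval's identity their squares sum to $1/p$.
\end{proof}

\subsection{PAC Learning}
We first isolate the search of \citet{FK14}. Given a test on non-empty sets and a bound $K$, the procedure $\Search$ tests all singletons. Then, for each accepted $T$ and each accepted singleton $\{i\}$, it tests $T\cup\{i\}$ unless it has already done so. It aborts if more than $K$ sets are accepted. Otherwise it returns the accepted sets together with $\emptyset$. It makes at most $n+K^2$ tests.
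\begin{lemma}\label{lem:search}
Let $\G\subseteq\G'$ be down-sets with $|\G'|\le K$. Suppose that, among the sets $T\cup\{i\}$ with $T\in\G'$ and $i\in[n]$, the test accepts all members of $\G$ and only members of $\G'$. Then $\Search$ returns a family $\cS$ with $\G\subseteq\cS\subseteq\G'$.
\end{lemma}
\begin{proof}
By induction over the run, every tested set has the stated form and every accepted set lies in $\G'$. In particular there is no abort. By induction on size, every non-empty member of $\G$ is tested and accepted.
\end{proof}

Algorithm~\ref{alg:refine} turns a core into an accurate hypothesis. It uses a single sample $R$ for all its least squares fits, and fresh samples of geometrically growing size for its searches.

\begin{algorithm}[ht]
\caption{Learning from a $B$-core $\F$, given a power of two $k\ge\max\{2,|\F|\}$}\label{alg:refine}
\begin{algorithmic}[1]
\STATE Set $J=\log k$ and $\theta_j=B2^{-j}$, and let $L=\Theta(\log(nk))$ be odd.
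\STATE Draw a sample $R$ of size $\Theta(k\log k)$.
\STATE Set $\cS_0=\F$. Let $h_0$ minimize $\|c-h\|_R$ over $h\in\mathrm{span}(\cS_0)$. If $B=0$, return $h_0$.
\FOR{$j=1$ to $J$}
\STATE Draw $L$ fresh groups of $2^{j+16}$ examples each.
\STATE Define $\tilde c(T)$ as $\hat h_{j-1}(T)$ plus the median of the $L$ group averages of $(c-h_{j-1})\chi_T$.
\STATE Run $\Search$ with test $|\tilde c(T)|>3\theta_j/4$ and bound $3k$. Let $\cS_j$ be the union of its output and $\F$.
\STATE Let $h_j$ minimize $\|c-h\|_R$ over $h\in\mathrm{span}(\cS_j)$.
\ENDFOR
\RETURN $h_J$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:refine}
Algorithm~\ref{alg:refine} uses $O(k\log(nk))$ examples and time $\tilde O(nk+k^3)$. With probability at least $9/10$ its output $h$ satisfies $\|c-h\|\le18B/\sqrt k$.
\end{theorem}
\begin{proof}
For $0\le j\le J+1$ let $\G_j=\F\cup\{T:|\hat c(T)|>\theta_j\}$, and let $c_j$ be the orthogonal projection of $c$ onto $\mathrm{span}(\G_j)$. The $\G_j$ are nested down-sets that do not depend on the samples. By \eqref{eq:tail},
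\begin{equation}\label{eq:Gj}
|\G_j|\le|\F|+2^j\le3k,\qquad\|c-c_j\|^2\le\theta_jB=B^22^{-j}.
\end{equation}

\emph{The fits.} By Fact~\ref{fact:chernoff} and Markov's inequality, with probability at least $0.98$ the sample $R$ satisfies both the conclusion of Fact~\ref{fact:chernoff} for $\G_{J+1}$ and the bound $\|c-c_{J+1}\|_R\le10\|c-c_{J+1}\|$. Fix such an $R$. For every $j\le J$,
\[
\|c-c_j\|_R\le10\|c-c_{J+1}\|+\sqrt{3/2}\,\|c_{J+1}-c_j\|\le12\|c-c_j\|.
\]
Suppose that
\begin{equation}\label{eq:inv}
\G_j\subseteq\cS_j\subseteq\G_{j+1}.
\end{equation}
Then $c_j\in\mathrm{span}(\cS_j)$, so $h_j-c_j$ is the projection of $c-c_j$ onto this space in the empirical inner product. Hence $\|h_j-c_j\|\le\sqrt2\|h_j-c_j\|_R\le\sqrt2\|c-c_j\|_R$, and
\begin{equation}\label{eq:err}
\|c-h_j\|\le(1+12\sqrt2)\|c-c_j\|\le18B2^{-j/2}.
\end{equation}
This argument holds for all families satisfying \eqref{eq:inv} at once, so $\cS_j$ may depend on $R$. Since $\G_0=\F$, condition \eqref{eq:inv} holds for $j=0$. This settles the case $B=0$.

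\emph{The searches.} Let $B>0$, and condition on a history in which \eqref{eq:inv} holds for $j-1$. For a fixed $T$, the variable $(c-h_{j-1})\chi_T$ has mean $\hat c(T)-\hat h_{j-1}(T)$. By \eqref{eq:err} its variance is at most $648B^22^{-j}$. By Chebyshev's inequality, a group average misses the mean by more than $\theta_j/4$ with probability at most $648\cdot16/2^{16}<1/4$. By Hoeffding's inequality, $|\tilde c(T)-\hat c(T)|\le\theta_j/4$ except with probability $e^{-L/8}$.

Assume this accuracy for the at most $3kn$ sets $T'\cup\{i\}$ with $T'\in\G_{j+1}$. Among them, the test accepts every $T$ with $|\hat c(T)|>\theta_j$ and rejects every $T$ with $|\hat c(T)|\le\theta_{j+1}$. Lem.~\ref{lem:search}, with $\G=\{\emptyset\}\cup\{T:|\hat c(T)|>\theta_j\}$ and $\G'=\G_{j+1}$, gives \eqref{eq:inv} for $j$. Over all rounds the failure probability is at most $3knJe^{-L/8}\le0.01$. The error bound is \eqref{eq:err} for $j=J$.

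\emph{Resources.} The number of examples is $m=|R|+L\sum_{j\le J}2^{j+16}=O(k\log(nk))$. In each of the $O(\log k)$ rounds, computing the residuals takes time $\tilde O(mk)$, the tests take time $\tilde O(m(n+k^2))$, and the fit takes time $\tilde O(k^3)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:pac}]
If $c$ has range in $[0,1]$, then $\sum_S\alpha_S=c([n])\le1$, so $\{\emptyset\}$ is a $1$-core. Apply Thm.~\ref{thm:refine} with $k$ the least power of two exceeding $324/\eps^2$.
\end{proof}

\subsection{PMAC Learning}
It remains to find a small core at the scale of a low quantile of $c$.
\begin{lemma}\label{lem:find}
From $O(\log(n/\delta)/\delta)$ examples and in time $\tilde O(n/\delta+1/\delta^2)$, one can compute $\tau\ge0$ and $\F$ such that the following holds with probability at least $0.88$: $\pr[c(x)<\tau]\le\delta/2$, the family $\F$ is an $8\tau$-core of $c$, and $|\F|\le560/\delta$.
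\end{lemma}
\begin{proof}
Let $\tau$ be the smallest label among $\lceil6/\delta\rceil\le7/\delta$ examples, and write $\Gamma(v)=\pr[c(x)\le v]$. Let $v_0$ be the least value of $c$ with $\Gamma(v_0)>\delta/2$. Then $\pr[c(x)<v_0]\le\delta/2$, and $\tau\le v_0$ except with probability $e^{-3}<0.05$. The points $x$ with $\Gamma(c(x))<\delta/140$ have total probability less than $\delta/140$. So $\Gamma(\tau)\ge\delta/140$ except with probability $0.05$. Fix $\tau$ with both properties, and use the notation of Lem.~\ref{lem:core}. Then $|\F_{1/4}|\le560/\delta$.

Draw further examples until $t=\Theta(\log(n/\delta))$ of them have label at most $\tau$. These are independent uniform points of $A$. We give up after $14000t/\delta$ draws, which has probability at most $0.01$ by Markov's inequality. Let $\tilde u(T)$ be the average of $\OR_T$ over the $t$ points. By Hoeffding's inequality, with probability at least $0.99$ we have $|\tilde u-u|\le1/16$ on all sets $T\cup\{i\}$ with $T\in\F_{1/4}$.

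Run $\Search$ with test $\tilde u(T)\le3/16$ and bound $560/\delta$. By Lem.~\ref{lem:search} the output satisfies $\F_{1/8}\subseteq\F\subseteq\F_{1/4}$. Since $\tilde u$ is monotone, $\F$ equals the down-set $\{T:\tilde u(T)\le3/16\}$. It contains the $8\tau$-core $\F_{1/8}$, so it is an $8\tau$-core.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:pmac}]
Compute $\tau$ and $\F$ by Lem.~\ref{lem:find}. Run Algorithm~\ref{alg:refine} on fresh examples with $B=8\tau$ and with $k$ the least power of two exceeding $2^{21}/(\gamma^2\delta)$. The sample size and running time are as claimed. With probability at least $0.78$, both steps succeed and the output $g$ satisfies
\begin{equation}\label{eq:goal}
\|c-g\|^2\le(38B)^2/k\le\gamma^2\tau^2\delta/18.
\end{equation}
(We use $38$ in place of $18$ for the sake of the next subsection.)

By Markov's inequality, $|g(x)-c(x)|\le\gamma\tau/3$ outside a set of probability $\delta/2$. This also holds if $\tau=0$, since then $g=c$. Outside another set of probability $\delta/2$ we have $c(x)\ge\tau$. At all remaining points,
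\[
(1-\gamma/3)c(x)\le g(x)\le(1+\gamma/3)c(x).
\]
Return $h=\max\{g,0\}/(1+\gamma/3)$. Since $1+\gamma/3\le(1+\gamma)(1-\gamma/3)$, we have $h\le c\le(1+\gamma)h$ at these points.
\end{proof}

\subsection{Proper PMAC Learning}
\begin{proof}[Proof of Thm.~\ref{thm:proper}]
We convert the output $g$ of a successful run of Algorithm~\ref{alg:refine} into a coverage function that satisfies \eqref{eq:goal}, using no further examples. The last step of the preceding proof then only rescales it.

Let $I$ be the union of the sets in $\cS_J$, where $\cS_J=\F$ if $B=0$. Since $\cS_J\subseteq\G_{J+1}$, we have $|I|\le3k$. Let $\mathcal K$ be the cone of non-negative combinations of the constant $1$ and the functions $\OR_S$ with $S\subseteq I$ and $|S|\le\log k$. Averaging $c$ over the variables outside $I$ gives
\[
c_I=\sum_S\alpha_S\big(1-2^{-|S\setminus I|}+2^{-|S\setminus I|}\OR_{S\cap I}\big).
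\]
This keeps exactly the Fourier coefficients on subsets of $I$, which include all of $\G_J$. So $\|c-c_I\|\le B/\sqrt k$ by \eqref{eq:Gj}.

Now replace $\OR_{S\cap I}$ by $1$ whenever $|S\cap I|>\log k$. Each such $S$ lies outside $\F$ and has $\|1-\OR_{S\cap I}\|\le1/\sqrt k$. The result is a member of $\mathcal K$ within $2B/\sqrt k$ of $c$, and hence within $20B/\sqrt k$ of $g$. The point $g'$ of $\mathcal K$ nearest to $g$ therefore has $\|c-g'\|\le38B/\sqrt k$.

Finding $g'$ is an explicit convex quadratic program in $k^{O(\log k)}$ variables, and such programs are solvable in polynomial time \citep{KTK80}. Finally, replace the constant function $1$ in $g'$ by $\OR_{[n]}$. This changes only the value at $\emptyset$, which becomes the correct value $0$.
\end{proof}

\section{Lower Bound on the Number of Examples}
An exact label can carry many bits, so a packing argument alone does not give a tight bound. Following \citet{DIPW10}, we superimpose many members of a packing at geometrically decreasing scales. Each scale adds $O(1)$ bits to a label, while a learner can decode every scale. We also hide the construction in a subcube of probability $\Theta(\delta)$.

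Fix $a$, and put $d=2a+2$ and $\lambda=9^{-d}/10$. Constants in this section depend on $a$.
\begin{lemma}\label{lem:pack}
For large $n$ and $1\le k\le n^{2a}$ there are a function $\bar f$ and a family $\mathcal P$ of at least $\frac34n^{k/2}$ functions, all on the first $\lfloor n/2\rfloor$ variables, with the following properties. Each $f\in\mathcal P$ is a sum of $k$ monotone disjunctions and satisfies $\|f-\bar f\|\le2\sqrt k$. Distinct $f,f'\in\mathcal P$ satisfy $\pr[|f-f'|\ge5\lambda\sqrt k]\ge5\lambda$.
\end{lemma}
\begin{proof}
These variables have $K\ge8kn$ subsets of size $d$. Draw $T_1,\dots,T_k$ from them uniformly and independently. Let $f=\sum_i\OR_{T_i}$, and let $\bar f$ be its mean over this choice. By independence $\E\|f-\bar f\|^2\le k$, so $\|f-\bar f\|\le2\sqrt k$ with probability at least $3/4$.

Fix another tuple, with sum $f'$. Call $i$ \emph{new} if $T_i$ occurs neither in that tuple nor among $T_1,\dots,T_{i-1}$. The probability that fewer than $k/2$ indices are new is at most $2^k(2k/K)^{k/2}\le n^{-k/2}$. Each new index gives a separate Fourier coefficient of $f-f'$ of magnitude at least $2^{-d}$. So $k/2$ new indices give $\|f-f'\|\ge2^{-d}\sqrt{k/2}\ge10\lambda\sqrt k$, and Fact~\ref{fact:anti} yields the required separation. By the union bound, any family with the stated properties and fewer than $\frac34n^{k/2}$ members can be extended.
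\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
Let $\gamma,\delta\in[n^{-a},\lambda/2]$, and suppose a PMAC learner uses $m$ examples. Apply Lem.~\ref{lem:pack} with $k=\lfloor(\lambda/(2\gamma))^2\rfloor$. Let $Z$ consist of $\lfloor\log(\lambda/\delta)\rfloor$ of the remaining variables. The subcube $Q=\{x:x\cap Z=\emptyset\}$ has probability $p\in[\delta/\lambda,2\delta/\lambda)$.

Put $D=1+\lceil2\lambda^{-3/2}\rceil$ and $L=\lceil\log(2k+1)\rceil$. Draw $f_1,\dots,f_L$ independently and uniformly from $\mathcal P$, and let
\[
g_j=\sum_{i=j}^LD^{j-i}f_i,\qquad\text{so that }0\le g_j\le2k .
\]
Let $c^{(j)}$ be the coverage function obtained from $g_j$ by replacing each $\OR_T$ with $\OR_{T\cup Z}$. It equals $g_j$ on $Q$, and it equals the known constant $k\sum_{i=j}^LD^{j-i}$ off $Q$. Let $X$ be a list of $m$ uniform points, and let $Y$ be their labels under $c^{(1)}$.

We claim that $f_j$ can be recovered from $X,Y,f_1,\dots,f_{j-1}$ with probability at least $2/3$. These data determine the labels of $X$ under $c^{(j)}$, so we can run the learner on $c^{(j)}$. If it succeeds, then $|h-g_j|\le2\gamma k\le\lambda\sqrt k$ on all but a $\delta/p\le\lambda$ fraction of $Q$. Let $s=\sum_{i>j}D^{j-i}$. Then $\|g_j-f_j-s\bar f\|\le2\sqrt k/(D-1)\le\lambda^{3/2}\sqrt k$. The function inside this norm does not depend on $Z$, so its magnitude exceeds $\lambda\sqrt k$ on at most a $\lambda$ fraction of $Q$. Therefore
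\[
\pr\big[\,|h-s\bar f-f_j|>2\lambda\sqrt k\ \big|\ Q\,\big]\le2\lambda .
\]
By the separation in Lem.~\ref{lem:pack}, no other member of $\mathcal P$ satisfies this inequality. This proves the claim.

By Fano's inequality, $\mathrm I(f_j;Y\mid X,f_1,\dots,f_{j-1})\ge\frac23\log|\mathcal P|-1$ for each $j$. By the chain rule, these mutual informations sum to at most the entropy $\mathrm H(Y\mid X)$. Labels off $Q$ are constant. Labels on $Q$ are multiples of $D^{1-L}$ in $[0,2k]$, so they take at most $(2D)^L$ values. Hence
\[
L\Big(\frac23\log|\mathcal P|-1\Big)\le\mathrm H(Y\mid X)\le pmL\log(2D).
\]
It follows that $m=\Omega(k\log n/p)=\Omega(\log n/(\gamma^2\delta))$.

For $\ell_1$-error $\eps\le\lambda^2/2$, take $Z=\emptyset$ and $\gamma=\eps/\lambda$, and run the learner on $g_j/(2k)$. By Markov's inequality, $2k$ times its hypothesis is within $2\gamma k$ of $g_j$ on all but a $\lambda$ fraction of the cube. The same argument gives $m=\Omega(\log n/\eps^2)$.
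\end{proof}

\section{Hardness of Proper Learning}
In this section $q=2^{10}$, and $\kappa=\Theta(\sqrt N)$ is a power of $32$. We fix disjoint index sets $H$ and $P$ with $|H|=\kappa$ and $|P|=16\kappa$, and put $\Omega=H\cup P$. The members of $P$ are called \emph{parties}. We need two preparatory lemmas, which are proved in App.~\ref{app}.
\begin{lemma}\label{lem:rows}
Let $\varphi$ be a 3-CNF formula with $N$ clauses, and let $\kappa\ge17\lceil\sqrt{3N}\rceil$. In time polynomial in $\kappa$ one can construct polynomials $Q_{u,r}:\Fq^H\to\Fq$ of degree at most $3$, for $u,r\in H$, with the following property. The formula $\varphi$ is satisfiable if and only if some symmetric matrix $W\in\Fq^{H\times H}$ has $Q_{u,r}(W(u,\cdot))=0$ for all $u,r$.
\end{lemma}
For a linear code $C$, let $C^{*4}$ be the span of the coordinatewise products of four codewords.
\begin{lemma}\label{lem:code}
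In time polynomial in $\kappa$ one can construct a linear code $C\subseteq\Fq^\Omega$ containing the all-ones word such that (i) the projection of $C$ onto any $2\kappa$ coordinates is surjective, and (ii) the only word of $C^{*4}$ that vanishes on $P$ is zero.
\end{lemma}

\subsection{Encoding Satisfying Assignments}
For each $r\in H$ and each monomial of degree at most $3$, use (i) to choose a codeword whose entry at $u\in H$ is the coefficient of that monomial in $Q_{u,r}$. Reading these codewords at $i\in P$ defines polynomials $Q_{i,r}$. For any codewords $(a_v)_{v\in H}$ we then have
\begin{equation}\label{eq:prod}
\big(Q_{\omega,r}((a_v(\omega))_{v\in H})\big)_{\omega\in\Omega}\in C^{*4}.
\end{equation}
Let $C_0=\{z|_P:z\in C^{*4},\ z|_H=0\}$.

\begin{definition}
A \emph{view} of party $i$ is a triple $(a_i,\rho_i,\sigma_i)\in C\times C\times C_0$ such that $\rho_i(i)=\sigma_i(i)$ and $\rho_i(r)=Q_{i,r}(a_i|_H)$ for all $r\in H$. Views of distinct parties $i,j$ are \emph{compatible} if $a_i(j)=a_j(i)$, $\rho_i(j)=\sigma_j(i)$ and $\rho_j(i)=\sigma_i(j)$. A \emph{certificate} is a set of pairwise compatible views, one for each party.
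\end{definition}
Let $V$ be the disjoint union of the sets of views of all parties. It has size $2^{O(\kappa)}$ and can be listed in time $2^{O(\kappa)}$.

\begin{lemma}\label{lem:sound}
If a certificate exists, then $\varphi$ is satisfiable.
\end{lemma}
\begin{proof}
Since $C\subseteq C^{*4}$, property (ii) shows that a codeword is determined by its entries on $P$. So there are scalars $\mu_{v,j}$ with $a(v)=\sum_{j\in P}\mu_{v,j}a(j)$ for all $a\in C$ and $v\in H$. Given a certificate, define $a_v=\sum_{j\in P}\mu_{v,j}a_j\in C$ for $v\in H$. Compatibility gives $a_v(i)=a_i(v)$ for $i\in P$. It also shows that
\[
W(u,v):=a_v(u)=\sum_{i,j\in P}\mu_{u,i}\mu_{v,j}a_j(i)
\]
is symmetric. Fix $r\in H$ and let $z_r$ be the word in \eqref{eq:prod}. For $i\in P$,
\[
z_r(i)=Q_{i,r}(a_i|_H)=\rho_i(r)=\sum_{j\in P}\mu_{r,j}\rho_i(j)=\sum_{j\in P}\mu_{r,j}\sigma_j(i).
\]
Thus $z_r|_P\in C_0$, and (ii) forces $z_r|_H=0$. This says that $W$ satisfies the equations of Lem.~\ref{lem:rows}.
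\end{proof}

Conversely, a satisfying assignment yields a random certificate in which any $\kappa$ views reveal nothing about the assignment.
\begin{lemma}\label{lem:zk}
If $\varphi$ is satisfiable, there is a random certificate $\mathbf S$, determined by $O(\kappa^2)$ independent uniform elements of $\Fq$, with the following property. For every $T\subseteq V$ with $|T|\le\kappa$, the probability $\pi(T)=\pr[T\subseteq\mathbf S]$ is at most $q^{-\kappa|T|}$, and it can be computed from $\varphi$ and $T$ alone in time polynomial in $\kappa$.
\end{lemma}
\begin{proof}
Fix a solution $W$ as in Lem.~\ref{lem:rows}. Choose $A$ uniformly among the symmetric $\Omega\times\Omega$ matrices that have all rows in $C$ and agree with $W$ on $H\times H$. Put $z_r(\omega)=Q_{\omega,r}(A(\omega,\cdot)|_H)$. By \eqref{eq:prod} and the choice of $W$, we have $z_r|_P\in C_0$. Next choose $R$ uniformly among the $P\times\Omega$ matrices that have rows in $C$, columns in $C_0$, and $R(\cdot,r)=z_r|_P$ for all $r\in H$. The triples $(A(i,\cdot),R(i,\cdot),R(\cdot,i))$ for $i\in P$ form a certificate $\mathbf S$.

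We now parametrize these choices, which also shows that they are possible. Let $J\subseteq P$ with $|J|\le\kappa$. By (i), $H\cup J$ extends to a set $I\subseteq\Omega$ such that restriction is a bijection from $C$ to $\Fq^I$. Let $(e_j)_{j\in I}$ be the codewords that restrict to the unit vectors. The formulas
\[
A=\sum_{j,j'\in I}A(j,j')\,e_je_{j'}^{\top},\qquad R=\sum_{j\in I}R(\cdot,j)\,e_j^{\top}
\]
identify symmetric matrices having rows in $C$ with symmetric $I\times I$ matrices. They also identify matrices having rows in $C$ and columns in $C_0$ with $C_0^I$. So the following \emph{free variables} are independent and uniform, whatever $W$ is: the entries $A(j,j')$ for unordered pairs $j,j'\in I$ not both in $H$, and the coordinates of the columns $R(\cdot,j)$, $j\in I\setminus H$, in a basis of $C_0$.

If $T$ contains two views of one party, then $\pi(T)=0$. Otherwise $T$ consists of views $(a_i,\rho_i,\sigma_i)$ for $i$ in a set $J$ as above. The event $T\subseteq\mathbf S$ holds exactly when, for every $i\in J$,
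\[
A(i,j)=a_i(j)\ \ (j\in I),\qquad R(i,j)=\rho_i(j)\ \ (j\in I\setminus H),\qquad R(\cdot,i)=\sigma_i .
\]
Indeed, the first group gives $A(i,\cdot)=a_i$, and then $R(i,r)=Q_{i,r}(a_i|_H)=\rho_i(r)$ holds automatically for $r\in H$. This is a linear system in the free variables in which $W$ does not appear. So $\pi(T)=0$ if the system is inconsistent, and $\pi(T)=q^{-\mathrm{rank}}$ otherwise. Gaussian elimination decides which. The equations for $A(i,u)$ with $i\in J$ and $u\in H$ show that the rank is at least $\kappa|T|$.
\end{proof}

\subsection{Simulating Random Examples}
Suppose $\varphi$ is satisfiable, and consider the coverage function $c_0=\E_{\mathbf S}[\OR_{\mathbf S}]$ on $\zo^V$. Lem.~\ref{lem:zk} lets us compute $c_0$ only approximately, while a learner expects exact labels. We mask the difference with a random coverage function on a few more variables.
\begin{lemma}\label{lem:sim}
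Let $1\le t\le\kappa$ be an integer, $\ell=\kappa t$ and $M\le2^{\ell/3}$. There is a random coverage function $\xi:\zo^\ell\to[0,1]$ with the following property. Given $\varphi$, in time $2^{O(\ell)}$ one can generate a list whose distribution is within total variation distance $o(1)$ of that of $M$ examples of $c(x,y)=(c_0(x)+\xi(y))/2$, with $\xi$ drawn once. The labels have $O(\kappa^2)$ bits.
\end{lemma}
\begin{proof}
Certificates have size $16\kappa$, so $c_0=1-2^{-16\kappa}\sum_{T\subseteq V}\pi(T)\chi_T$. Let $g$ be the part of degree at most $t$. By Lem.~\ref{lem:zk}, $g$ can be computed and evaluated in time $2^{O(\ell)}$. Fix $J\subseteq P$ with $|J|>t$, and consider the sets $T$ that consist of one view of each party in $J$. Their probabilities $\pi(T)$ sum to $1$. Each is at most $q^{-\kappa t}=2^{-10\ell}$, as is seen by passing to a subset of size $t$. There are at most $2^{16\kappa}$ sets $J$, so
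\[
\|c_0-g\|^2\le2^{-32\kappa}\cdot2^{16\kappa}\cdot2^{-10\ell}\le2^{-10\ell}.
\]

Put $\Delta=2^{-2\ell-1}$. For a suitable $L=O(\kappa^2)$, the number $\Delta$ and all values of $c_0$ and $g$ are multiples of $2^{-L}$. Let $\nu$ be the uniform distribution on the multiples of $2^{-L}$ in $[0,\Delta)$. Put $e(\emptyset)=0$, and draw $e(y)$ from $\nu$ independently for all other $y\subseteq[\ell]$. Define
\[
\xi=\xi_0+e,\qquad\xi_0(y)=2^{-\ell-1}\sum_{\emptyset\ne S\subseteq[\ell]}\OR_S(y)=\frac{1-2^{-|y|}}2 .
\]
By M\"obius inversion, $e=\sum_{S\ne\emptyset}e_S\OR_S$ with $e_S=-\sum_{U\subseteq S}(-1)^{|S\setminus U|}e([\ell]\setminus U)$. Thus $|e_S|\le2^\ell\Delta=2^{-\ell-1}$. So $\xi$ is always a coverage function, and $\xi\le1/2+\Delta\le1$.

The simulator draws $M$ uniform points $(x,y)$. It labels each by $(g(x)+\xi_0(y)+e')/2$ with a fresh $e'\sim\nu$. Except with probability $M^22^{-\ell}$, the $M$ values of $y$ are distinct and non-empty. Given such points, the terms $e(y)$ in the true labels are also independent draws from $\nu$. Shifting $\nu$ by a multiple $s$ of $2^{-L}$ moves it by at most $|s|/\Delta$ in total variation. The total distance is therefore at most
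\[
M^22^{-\ell}+M\|c_0-g\|_1/\Delta\le2^{-\ell/3}+2^{\ell/3-3\ell+1}=o(1).\qedhere
\]
\end{proof}

\subsection{The Reduction}
Let $n=|V|+\ell$, $w=2^{-16\kappa-1}$ and $\eps=w/(6n^4)$. Since $\ell\le\kappa^2$, we have $n/\eps=2^{O(\kappa)}$ with an absolute constant.
\begin{lemma}\label{lem:extract}
Let $c$ be as in Lem.~\ref{lem:sim}, and let $h$ be a coverage function with $\|h-c\|_1\le\eps$. A certificate can be found with probability $1-o(1)$ using $2^{O(\kappa)}$ evaluations of $h$ and arithmetic operations.
\end{lemma}
\begin{proof}
Write $h=\sum_{U\ne\emptyset}\beta_U\OR_U$. For $U\subseteq[n]$, let $s_i(U)$ be the number of views of party $i$ in $U$. Let $\mathrm{bad}(U)$ be the number of pairs of distinct views in $U$ that belong to the same party or are incompatible. Fix a party $i_0$ and put
\[
\Psi(U)=s_{i_0}(U)-n\Big(\mathrm{bad}(U)+\sum_{i\in P}\big(s_i(U)-s_{i_0}(U)\big)^2\Big).
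\]
Then $\Psi(U)=1$ if $U\cap V$ is a certificate, and $\Psi(U)\le0$ otherwise. Expanding gives $\Psi(U)=\sum_{\emptyset\ne T\subseteq V}\psi_T\mathbf 1[T\subseteq U]$ with $\sum_T|\psi_T|\le n+n(n^2+n^3)\le3n^4$. By \eqref{eq:fourier},
\[
-\sum_T\psi_T\hat h(T)=\sum_U2^{-|U|}\beta_U\Psi(U),\qquad-\sum_T\psi_T\hat c(T)=w\E[\Psi(\mathbf S)]=w .
\]
Each Fourier coefficient of $h-c$ has magnitude at most $\eps$, so these two quantities differ by at most $3n^4\eps=w/2$. Hence the sets $U$ for which $U\cap V$ is a certificate have total weight at least $w/2$. Also $\sum_U\beta_U\le2\E[h]\le4$. So if $U$ is drawn with probability proportional to $\beta_U$, then $U\cap V$ is a certificate with probability at least $w/8$.

To draw $U\cap V$ we use inclusion-exclusion, in the spirit of \citet{CH12}. For disjoint $T,Z\subseteq V$,
\[
\sum_{U\supseteq T,\ U\cap Z=\emptyset}\beta_U=\sum_{T'\subseteq T}(-1)^{|T'|}\big(h([n])-h(Z\cup T')\big).
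\]
We can thus decide membership in $U$ for one element of $V$ at a time, with the correct conditional probabilities. We abandon a draw once it has more than $16\kappa$ elements, so each draw costs $2^{O(\kappa)}$ evaluations. Among $\kappa/w$ draws, one is a certificate with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:hard}]
Consider first a learner with $\ell_1$-error. Given $\varphi$, let $\kappa$ be the least power of $32$ allowed by Lem.~\ref{lem:rows}. For $n$ and $\eps$ as above, the learner runs in time $M=2^{O(\kappa^{1+b})}$, uniformly in $t\le\kappa$. For large $N$ we can therefore choose $t=O(\kappa^b)$ with $t\le\kappa$ and $M\le2^{\kappa t/3}$.

Run the learner on the list from Lem.~\ref{lem:sim}, and apply Lem.~\ref{lem:extract} to its output. Stop any step that exceeds its time bound, and accept only if a certificate is found. The total time is $2^{O(\kappa t)}=2^{O(N^{(1+b)/2})}$. By Lem.~\ref{lem:sound}, an unsatisfiable formula is never accepted. If $\varphi$ is satisfiable, then for every $\xi$ the learner succeeds on true examples with probability at least $2/3$. So we accept with probability at least $2/3-o(1)$.

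Given a proper PMAC learner, run it with $\gamma=\delta=\eps/3$. If it succeeds, then $h\le c\le1$ on more than half of the cube, and hence at some pair of complementary points $x,\bar x$. As $h$ is a coverage function, $\max h\le h(x)+h(\bar x)\le2$. Thus $\|h-c\|_1\le\gamma+2\delta=\eps$, and the first case applies.
\end{proof}

\section{Conclusions}
When the accuracy parameters are small but at least inverse-polynomial in $n$, PMAC learning of coverage functions takes $\Theta(\log n/(\gamma^2\delta))$ uniform examples, and this bound is attained in polynomial time. A proper hypothesis needs no additional examples, but it needs superpolynomial time unless 3-SAT can be solved in randomized time $2^{O(\sqrt N)}$. Two questions remain: (1) what is the sample complexity when $1/\gamma$ or $1/\delta$ is superpolynomial in $n$? (2) is there a fully-polynomial learner whose hypothesis is monotone and submodular, though not necessarily a coverage function?

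\appendix
\section{Omitted Proofs}\label{app}
\begin{proof}[Proof of Lem.~\ref{lem:rows}]
Replace each occurrence of a variable by its own copy, and link the copies by a cycle of implications. The new formula is equisatisfiable with $\varphi$. It has at most $3N$ variables, each in at most three clauses, and no clause repeats a variable. Let $s=\lceil\sqrt{3N}\rceil$.

A variable shares a clause with at most six others, so the variables can be colored with seven colors so that no clause repeats a color. Split each color into \emph{groups} of at most $s$ variables, obtaining at most $s+7\le8s$ groups. Each group meets at most $3s$ clauses, so a clause shares a group with fewer than $9s$ other clauses. Greedy coloring splits the clauses into at most $9s$ \emph{classes} such that two clauses of one class never meet the same group. Name the groups and classes by distinct elements of $H$. Assign each occurrence of a variable in a clause to the cell (group of the variable, class of the clause) and to its transpose. By construction, distinct occurrences receive distinct cells.

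In the row of a group, require that cells belonging to the same variable be equal. This takes at most $2s$ linear equations. In the row of a class, impose one equation $\prod(W_{\text{cell}}-\zeta)=0$ for each clause. The product ranges over the occurrences in the clause, and $\zeta\in\zo$ is the value that satisfies the literal. A class has at most $8s$ clauses, since they meet disjoint sets of groups. Pad every row to $\kappa$ equations with zero polynomials.

A satisfying assignment, written into the cells, gives a solution $W$. Conversely, a solution gives every variable a single value in $\Fq$, and in every clause some variable has the Boolean value that satisfies its literal. Resetting the non-Boolean values arbitrarily yields a satisfying assignment.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:code}]
We use the following known results. Level $m$ of the tower of \citet{GS96} over $\mathbb F_{r^2}$ is a function field of genus $g\le r^m$. It has a rational place $P_\infty$ and at least $(r-1)r^m$ other rational places. For $r^2\ge49$, generator matrices of the codes obtained by evaluating the Riemann--Roch spaces $\mathcal L(uP_\infty)$ at these $(r-1)r^m$ places can be computed in time polynomial in $r^m$ \citep{Shum01}.

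Take $r=32$ and $r^m=\kappa$, and identify $\Omega$ with $17\kappa$ of these places. Let $C$ be the evaluation of $\mathcal L(G)$ on $\Omega$, where $G=(4\kappa-1)P_\infty$. It contains the all-ones word. If $E$ is a sum of $2\kappa$ distinct places of $\Omega$, then $\deg(G-E)=2\kappa-1\ge2g-1$. The Riemann--Roch theorem gives $\dim\mathcal L(G)-\dim\mathcal L(G-E)=2\kappa$, which is (i). Every word of $C^{*4}$ is the evaluation of a function in $\mathcal L(4G)$. Such a function, if non-zero, has at most $16\kappa-4<|P|$ zeros. This is (ii).
\end{proof}

\end{document}
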